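# Exact and Intrinsic Characterizations of Tilt Stability on Riemannian Manifolds and the Role of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Chao characterized Riemannian tilt stability by six conditions, formulated through the pullback of the objective to one tangent space and compared through limiting moduli. We study intrinsic versions of these conditions with one common constant $s$. The setting is a lower semicontinuous function on a smooth finite-dimensional Riemannian manifold, at an arbitrary reference subgradient. For every real $s$, three conditions are equivalent: geodesic quadratic growth, local monotonicity at a regular subgradient, and prox-regularity together with a local lower bound on the generalized Riemannian Hessian. For $s>0$ they are also equivalent to intrinsic forms of strong metric regularity (with local minimality) and tilt stability (with prox-regularity). The sixth condition, geodesic variational convexity, depends on curvature. It is equivalent to the others at all stationary points of all functions exactly when the sectional curvature is nonpositive, and at all subgradients exactly when the manifold is flat. As an application, we prove local convergence of the proximal point method when these conditions hold at a stationary point with $s\ge0$.

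**Keywords:** Riemannian tilt stability, variational convexity, monotone vector fields, generalized Riemannian Hessian, sectional curvature

**MSC Classification:** 49J53, 90C31, 53B20

## 1 Introduction

Let $M$ be a Riemannian manifold with distance $d$, and consider the problem

$$\min_{x\in M}f(x), \tag{1.1}$$

where $f:M\to\mathbb R\cup\{\infty\}$ is lower semicontinuous (lsc). Suppose that a method stops at a point $x$ with a subgradient $v$. If $f$ is strongly convex along geodesics with constant $s>0$, the solution $\bar x$ satisfies $d(x,\bar x)\le\|v\|/s$. Tilt stability gives estimates of this kind using only the part of the subgradient graph near $(\bar x,0)$.

Shi and Chao [1, Theorem 3.5] relate tilt stability on $M$ to variational strong convexity, uniform quadratic growth, strong monotonicity, strong metric regularity, and positivity of a generalized Hessian. Their conditions concern the pullback $f\circ\exp_{\bar x}$. They are compared through moduli, that is, suprema of constants over shrinking neighborhoods. Pulling back changes each constant by an error that vanishes only in the limit. The method therefore does not decide whether a given constant is attained along geodesics. In particular it does not reach $s=0$, the case of geodesically convex functions and nonisolated minimizers.

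We determine what remains of that theorem when all conditions are intrinsic and no loss in the constant is allowed. The reference subgradient $\bar v$ is arbitrary.

- **Five conditions are equivalent on every manifold** (Theorem 3.4). Growth, monotonicity at a regular subgradient, and the Hessian bound with prox-regularity are equivalent for each $s\in\mathbb R$. For $s>0$, so are strong metric regularity with local minimality and tilt stability with prox-regularity. They imply geodesic variational convexity with every constant smaller than $s$.
- **The sixth condition detects curvature** (Theorem 4.3). Fix $s$. Variational convexity with the constant $s$ itself follows for all $f$ and all pairs $(\bar x,0)$ if and only if $M$ has nonpositive sectional curvature. It follows for all $f$ and all pairs $(\bar x,\bar v)$ if and only if $M$ is flat.

Two constructions carry the proofs. First, a geodesic between two points of $\operatorname{dom}f$ may leave $\operatorname{dom}f$, so the Hessian bound cannot be integrated along it. We integrate along a path in the subgradient graph, chosen by a fixed-point argument so that the errors linear in its deviation from the geodesic cancel. Second, affine minorants are unavailable on a curved manifold. In nonpositive curvature we obtain a convex minorant from a Lipschitz envelope of a reparametrization of $f$.

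The closest earlier results are the following.

*Euclidean theory.* Tilt stability is due to Poliquin and Rockafellar [2]. Drusvyatskiy and Lewis [3] connected it with uniform growth and strong metric regularity. Rockafellar [4, 5] proved the equivalence of variational convexity, growth and local monotonicity with a common real constant. Second-order characterizations are given by Khanh, Mordukhovich and Phat [6] and, without subdifferential continuity, by Gfrerer [7]. On a flat manifold, Theorem 3.4 reduces to these results. Ouyang and Milzarek [8] weaken strong metric regularity to metric regularity at minimizers of definable, prox-regular, subdifferentially continuous functions. We do not pursue that direction.

*Convexity and monotonicity on manifolds.* The variational convexity used in [1] comes from Zhou, Ding and Zhang [9] and is defined by pullback. Globally monotone vector fields and proximal methods on Hadamard manifolds are treated in [10, 11], and subgradients of convex functions in curved spaces in [12]. Here monotonicity is assumed only near one point of the graph. Azagra and Ferrera [13] showed that infimal convolution preserves convexity in nonpositive curvature. That result motivates our envelope, which must in addition handle nonconvex $f$ and preserve a nonzero constant. Our counterexample uses Jacobi fields in the spirit of Lytchak and Petrunin's study of convex sets [14].

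Section 2 fixes notation and states the Euclidean results that we use. Section 3 proves the equivalences valid on every manifold, and Section 4 treats curvature. Section 5 contains the application, and Section 6 concludes. The appendix compares the intrinsic conditions with their pullback versions.

## 2 Preliminaries

### 2.1 Riemannian geometry

Throughout, $M$ is a $C^\infty$ Riemannian manifold of finite dimension $n$; see [15] for background. We write $\log_x=\exp_x^{-1}$, and $\mathrm{PT}_{x,y}$ for parallel transport along the minimizing geodesic. Balls are always so small that they are uniformly normal and geodesically convex, and that $d(\cdot,z)$ is convex on the ball for each of its points $z$. If the sectional curvature is nonpositive on such a ball, the comparison theorems give, on that ball,

$$\operatorname{Hess}\tfrac12d(\cdot,z)^2\succeq \mathrm{Id},\qquad \|\log_zx-\log_zy\|\le d(x,y). \tag{2.1}$$

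A number $s\in\mathbb R$ is fixed. For $r\in\mathbb R$ and $v\in T_xM$, put

$$q_{x,r,v}(y):=r+\langle v,\log_xy\rangle+\tfrac s2d(x,y)^2 .$$

A function $h$ is *$s$-convex* if $t\mapsto h(\gamma(t))-\frac s2\|\gamma'\|^2t^2$ is convex for every geodesic $\gamma$.

By *the chart* we mean normal coordinates at the reference point $\bar x$, so that $\bar x=0$. In the chart, $g_x$ is the metric, $\Gamma_x$ is the symmetric bilinear Christoffel map, and $\cdot$ and $|\cdot|$ are the Euclidean product and norm. A vector $v\in T_xM$ is represented by the covector $p=g_x(v,\cdot)$. Uniformly near $0$,

$$\begin{aligned}\log_xy&=(y-x)+\tfrac12\Gamma_x(y-x,y-x)+O(|y-x|^3),\\ d(x,y)^2&=g_x(y-x,y-x)+O(|y-x|^3).\end{aligned} \tag{2.2}$$

We have $\Gamma_0=0$ and $g_0=\mathrm{Id}$. Hence, as $x,y\to0$, the matrix of $\mathrm{PT}_{x,y}$ is $\mathrm{Id}+o(|y-x|)$, and

$$q_{x,r,v}(y)=r+p\cdot(y-x)+\tfrac s2|y-x|^2+o(|y-x|^2) \tag{2.3}$$

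uniformly for bounded $p$.

### 2.2 Variational analysis

We follow [16]. The regular and limiting subdifferentials $\widehat\partial f(x)$ and $\partial f(x)$ are those of $f\circ\exp_x$ at $0$. As sets of covectors, they can be computed in any smooth coordinates. Fix an lsc function $f$ and $\bar v\in\partial f(\bar x)$. In the chart, write $\varphi$ for $f$ and $\bar p$ for $\bar v$.

For $\rho>f(\bar x)$, let $\operatorname{gph}\partial_\rho f:=\{(x,v)\in\operatorname{gph}\partial f: f(x)<\rho\}$. A *localization* is a set

$$\Lambda(W,\rho):=W\cap\operatorname{gph}\partial_\rho f,$$

where $W\subset TM$ is an open neighborhood of $(\bar x,\bar v)$.

**Definition 1** (prox-regularity) The function $f$ is *prox-regular* at $\bar x$ for $\bar v$ if, for some $c\ge0$,

$$\varphi(y)\ge\varphi(x)+p\cdot(y-x)-c|y-x|^2$$

for all $y$ near $0$ and all $(x,p)$ in some localization.

**Definition 2** (generalized Riemannian Hessian [1]) For $(x,v)\in\operatorname{gph}\partial_\rho f$, we write $u\in\partial^2_\rho f(x|v)(w)$ if $(u,-w)$ is a limiting normal to $\operatorname{gph}\partial_\rho(f\circ\exp_x)$ at $(0,v)$.

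We use the Minty parametrization of a prox-regular graph.

**Lemma 2.1** ([16, Proposition 13.37]) *Let $f$ be prox-regular at $\bar x$ for $\bar v$. For each sufficiently small $\mu>0$ there are $\rho_0>f(\bar x)$, an open neighborhood $Z$ of $\bar z:=\mu\bar p$, and a Lipschitz gradient map $X:Z\to\mathbb R^n$ with $X(\bar z)=0$ that have the following property. Put*

$$\Theta(z):=\big(X(z),\ \mu^{-1}(z-X(z))\big).$$

*Then for each $\rho\in(f(\bar x),\rho_0]$, the sets $\Theta(Z)$ and $\operatorname{gph}\partial_\rho\varphi$ coincide near $(0,\bar p)$.*

Here $X$ is the proximal map of $\varphi$ restricted to a closed ball. Every such $\rho$ is allowed because $\varphi\circ X$ is continuous, being the Moreau envelope minus $|z-X(z)|^2/(2\mu)$. The derivative $DX(z)$ is symmetric wherever it exists. Hence so is every element of the Clarke Jacobian $\partial_CX(z)$.

Restriction to geodesics gives three elementary facts about functions on an open ball.

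**Lemma 2.2**

(a) *If $h$ is lsc and $s$-convex and $v\in\partial h(x)$, then $h\ge q_{x,h(x),v}$.*

(b) *If $h$ is finite and at every $x$ it satisfies $h\ge q_{x,h(x),v}$ for some $v$, then $h$ is $s$-convex.*

(c) *A bounded $s$-convex function is locally Lipschitz.*

*Proof* For regular subgradients, (a) is the one-dimensional subgradient inequality, and it passes to limits. In (b), the function $h\circ\gamma-\frac s2\|\gamma'\|^2t^2$ has a supporting line at each point. Part (c) follows from the slope bound for a bounded convex function on an interval. □

## 3 Intrinsic Characterizations of Tilt Stability

All the following definitions refer to the pair $(\bar x,\bar v)$.

**Definition 3** (geodesic variational convexity) The function $f$ is *variationally $s$-convex* if there are an lsc $s$-convex function $h\le f$ on an open ball about $\bar x$ and a localization such that $W\cap\operatorname{gph}\partial h=\Lambda(W,\rho)$, with $h(x)=f(x)$ for all $(x,v)$ in this set.

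**Definition 4** (growth and monotonicity) The function $f$ has *uniform $s$-growth* if there are a localization $\Lambda$ and a neighborhood $U$ of $\bar x$ with

$$f(y)\ge f(x)+\langle v,\log_xy\rangle+\tfrac s2d(x,y)^2\qquad\text{for }(x,v)\in\Lambda,\ y\in U. \tag{3.1}$$

A localization is *$s$-monotone* if any two of its elements $(x,v),(y,w)$ satisfy

$$\langle v,\log_xy\rangle+\langle w,\log_yx\rangle\le-s\,d(x,y)^2. \tag{3.2}$$

Equivalently, $\langle\mathrm{PT}_{x,y}v-w,\log_yx\rangle\ge s\,d(x,y)^2$.

For $s>0$, the intrinsic form of the Lipschitz estimate for $(\partial f)^{-1}$ is

$$s\,d(x,y)\le\|\mathrm{PT}_{x,y}v-w\|. \tag{3.3}$$

**Definition 5** (tilt stability with intrinsic constant) Let $s>0$, and put $\ell_a:=\langle a,\log_{\bar x}(\cdot)\rangle$ for $a\in T_{\bar x}M$. The point $\bar x$ is *tilt stable with intrinsic constant $1/s$* if, for some neighborhood $U$ of $\bar x$:

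- the map $S(a):=\operatorname{argmin}_U(f-\ell_a)$ is single-valued and Lipschitz near $\bar v$, with $S(\bar v)=\bar x$;
- any two of the pairs $\big(S(a),\operatorname{grad}\ell_a(S(a))\big)$ with $a$ near $\bar v$ satisfy (3.3).

For $\bar v=0$, the first requirement is the tilt stability of [1]. The second compares two tilts by their gradients at the respective solutions. In $\mathbb R^n$ it says that $S$ is $1/s$-Lipschitz.

**Definition 6** (Hessian bound) The generalized Hessian is *locally at least $s$* if, for every $\rho>f(\bar x)$ close enough to $f(\bar x)$, there is $W$ such that

$$\langle u,w\rangle\ge s\|w\|^2\qquad\text{for }(x,v)\in\Lambda(W,\rho),\ u\in\partial_\rho^2f(x|v)(w). \tag{3.4}$$

We first pass from monotonicity to growth by a radial penalty.

**Proposition 3.1** *If $\bar v\in\widehat\partial f(\bar x)$ and some localization $\Lambda(W,\rho)$ is $s$-monotone, then $f$ has uniform $s$-growth.*

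*Proof* Choose $\eta>0$ so that $W$ contains all $(y,w)$ with $y$ near $\bar x$ and $\|w-\mathrm{PT}_{\bar x,y}\bar v\|\le20\eta$. Put $\bar q=q_{\bar x,f(\bar x),\bar v}$. Since $\bar v$ is a regular subgradient, there is a closed ball $U$ of radius $R$ about $\bar x$ on which this property of $W$ holds and

$$f\ge\bar q-\eta R,\qquad \bar q<\rho,\qquad\|\operatorname{grad}\bar q-\mathrm{PT}_{\bar x,\cdot}\bar v\|<\eta .$$

For $(x,v)$ in a sufficiently small localization contained in $\Lambda(W,\rho)$, we have $d(x,\bar x)<R/4$, and $q:=q_{x,f(x),v}$ satisfies on $U$

$$q<\bar q+\eta R/2,\qquad q<\rho,\qquad\|\operatorname{grad}q-\mathrm{PT}_{\bar x,\cdot}\bar v\|<2\eta .$$

Take a $C^1$ function $\psi_0$ that vanishes on $[0,R/2]$ and satisfies $0\le\psi_0'\le16\eta$ and $\psi_0(3R/4)\ge2\eta R$. Set $\psi(t)=\psi_0(t)+\tau t^2$, where $0<\tau<\eta/(3R)$.

The function $f-q+\psi(d(x,\cdot))$ vanishes at $x$ and is positive on the boundary of $U$. Suppose that its minimum over $U$ is negative. It is then attained at an interior point $y\ne x$, and $f(y)<q(y)<\rho$. With $t=d(x,y)$, Fermat's rule gives

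$$w:=\operatorname{grad}q(y)+\psi'(t)\,t^{-1}\log_yx\in\widehat\partial f(y).$$

Since $\|w-\mathrm{PT}_{\bar x,y}\bar v\|\le19\eta$, the pair $(y,w)$ belongs to $\Lambda(W,\rho)$. Differentiating $q$ along the geodesic from $x$ to $y$ gives

$$-\langle\operatorname{grad}q(y),\log_yx\rangle=\langle v,\log_xy\rangle+st^2 .$$

Therefore

$$\langle v,\log_xy\rangle+\langle w,\log_yx\rangle=-st^2+t\psi'(t)>-st^2,$$

contradicting (3.2). Thus $f\ge q-\psi(d(x,\cdot))$ on $U$. Letting $\tau\downarrow0$ proves (3.1) for $d(y,\bar x)\le R/4$. □

For the second-order condition we work in the chart. Define the symmetric bilinear form

$$B(x,p)(\xi,\xi'):=p\cdot\Gamma_x(\xi,\xi')+s\,g_x(\xi,\xi').$$

Let $K$ be a product of closed balls about $0$ and $\bar p$, and let $C>0$ bound the norms of $B$ and $D_xB$ on $K$. When $f$ is prox-regular, we apply Lemma 2.1 with $\mu\le1/C$ and shrink $Z$ so that $\Theta(Z)\subset K$. Call a matrix $A$ *admissible at $z$* if

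$$\mu^{-1}(\zeta-A\zeta)\cdot A\zeta\ \ge\ B(\Theta(z))(A\zeta,A\zeta)\qquad\text{for all }\zeta\in\mathbb R^n. \tag{3.5}$$

**Lemma 3.2** *If $f$ is prox-regular at $\bar x$ for $\bar v$, the following are equivalent:*

(a) *$DX(z)$ is admissible at $z$ for all $z$ near $\bar z$ at which it exists;*

(b) *every $A\in\partial_CX(z)$ is admissible at $z$, for all $z$ near $\bar z$;*

(c) *the generalized Hessian is locally at least $s$.*

*Proof* The function $\xi\mapsto\mu^{-1}(\zeta-\xi)\cdot\xi-B(\Theta(z))(\xi,\xi)$ is concave, because $\mu\le1/C$. It depends continuously on $z$. Admissibility therefore passes to limits and to convex combinations, so (a) implies (b).

To express (c) in the chart, let $N$ be the limiting normal cone to $\operatorname{gph}\partial_\rho\varphi$ at $(x,p)$, and put

$$\mathcal H=\{(\xi,\pi):(\pi,-\xi)\in N\}.$$

A change of coordinates on $M$ induces a diffeomorphism of $(x,p)$-space that preserves the symplectic form. Hence $\mathcal H$ transforms as a set of tangent vectors.

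The expression $\pi\cdot\xi-p\cdot\Gamma_x(\xi,\xi)$ is also independent of coordinates. Indeed, for a curve $(x(t),p(t))$ with velocity $(\xi,\pi)$, it is the covariant derivative of $p$ evaluated on $x'$. Comparing with normal coordinates at $x$, we see that (3.4) at this point means

$$\pi\cdot\xi\ge B(x,p)(\xi,\xi)\qquad\text{for all }(\xi,\pi)\in\mathcal H. \tag{3.6}$$

Now let $(x,p)=\Theta(z)$ with $z$ near $\bar z$. By Lemma 2.1, $(\xi,\pi)\in\mathcal H$ if and only if $(-\xi,\xi+\mu\pi)$ is a limiting normal to $\operatorname{gph}X$ at $(z,x)$. Every such normal has the form $(-A\zeta,\zeta)$ with $A\in\partial_CX(z)$, by [16, Theorem 9.62] and the symmetry of $A$. Thus

$$(\xi,\pi)=\big(A\zeta,\mu^{-1}(\zeta-A\zeta)\big),$$

and (b) implies (3.6). Conversely, if $A=DX(z)$ exists, every $(-A\zeta,\zeta)$ is a regular normal to $\operatorname{gph}X$. Hence (3.6) implies (a). □

The next proposition integrates the Hessian bound without loss.

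**Proposition 3.3** *If $f$ is prox-regular at $\bar x$ for $\bar v$ and its generalized Hessian is locally at least $s$, then some localization is $s$-monotone.*

*Proof* Choose $r>0$ so that the ball $\{|z-\bar z|<2r\}$ lies in $Z$ and Lemma 3.2(b) holds on it. Let $(x_0,p_0),(x_1,p_1)\in\Theta(Z)$ be within distance $\delta$ of $(0,\bar p)$. By Lemma 2.1, it suffices to prove (3.2) for these pairs when $\delta$ is small. The constants in $O(\delta)$ below do not depend on the pairs.

Let $\gamma:[0,1]\to\mathbb R^n$ be the geodesic from $x_0$ to $x_1$. Then $|\gamma|+|\gamma'|=O(\delta)$.

*Step 1: a path in the graph.* Let

$$\mathcal K=\{k\in C([0,1];\mathbb R^n):\ \|k-\bar p\|_\infty\le r/\mu\}.$$

For $k\in\mathcal K$ and small $\delta$, the path $z=\gamma+\mu k$ satisfies $|z-\bar z|<2r$. Put $(x,p)=\Theta(z)$ and $y=x-\gamma$, so that

$$p=k-y/\mu. \tag{3.7}$$

Define continuous vector functions $a,b,c$ on $[0,1]$ by

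$$a\cdot\xi=\int_0^1D_xB(\gamma+\theta y,p)[\xi](\gamma',\gamma')\,d\theta,\qquad b\cdot\xi=2B(x,p)(\gamma',\xi),$$

$$c(t)=b(t)-\int_0^ta .$$

Then $\|c\|_\infty=O(\delta)$ uniformly in $k$, and $c$ depends continuously on $k$ in the uniform norm. Set

$$(Tk)(t)=(1-t)p_0+tp_1+\int_0^tc-t\int_0^1c .$$

For small $\delta$, the continuous map $T$ sends $\mathcal K$ into a uniformly Lipschitz subset of $\mathcal K$. By Schauder's theorem it has a fixed point $k$.

This fixed point is $C^1$, satisfies $k(0)=p_0$ and $k(1)=p_1$, and has $k'-c$ constant. Consequently $z(i)=x_i+\mu p_i$ for $i=0,1$. The Lipschitz path $(x,p)$ therefore joins $(x_0,p_0)$ to $(x_1,p_1)$, and $y(0)=y(1)=0$.

*Step 2: integration.* For almost every $t$ we have $x'=Az'$ for some $A\in\partial_CX(z(t))$. This follows from the mean value theorem and the upper semicontinuity of $\partial_CX$ [17, Section 2.6]. Since $p'=(z'-x')/\mu$, inequality (3.5) gives

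$$p'\cdot x'\ge B(x,p)(x',x').$$

Using the geodesic equation $\gamma''=-\Gamma_\gamma(\gamma',\gamma')$, the definitions of $a$ and $b$, and (3.7), we obtain

$$\begin{aligned}
(p\cdot\gamma')'-s\,d(x_0,x_1)^2
&=p'\cdot x'-p'\cdot y'-B(\gamma,p)(\gamma',\gamma')\\
&\ge B(x,p)(x',x')-B(\gamma,p)(\gamma',\gamma')-p'\cdot y'\\
&=a\cdot y+(b-k')\cdot y'+B(x,p)(y',y')+\mu^{-1}|y'|^2\\
&\ge a\cdot y+(b-k')\cdot y' .
\end{aligned}$$

After integration by parts, the integral of the last line over $[0,1]$ is $\int_0^1(c-k')\cdot y'$. This vanishes because $c-k'$ is constant and $y(0)=y(1)=0$. Hence

$$p_1\cdot\gamma'(1)-p_0\cdot\gamma'(0)\ge s\,d(x_0,x_1)^2 .$$

Since $\gamma'(0)=\log_{x_0}x_1$ and $\gamma'(1)=-\log_{x_1}x_0$, this is (3.2). □

We can now prove the first main result. The conditions are numbered as in [1, Theorem 3.5].

**Theorem 3.4** (exact intrinsic characterizations) *Let $f$ be lsc on $M$, let $\bar v\in\partial f(\bar x)$, and let $s\in\mathbb R$. Consider the following conditions at $(\bar x,\bar v)$, where* (iv) *and* (v) *are considered only for $s>0$.*

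(i) *$f$ is variationally $s$-convex.*

(ii) *$f$ has uniform $s$-growth.*

(iii) *$\bar v\in\widehat\partial f(\bar x)$, and some localization is $s$-monotone.*

(iv) *$\bar x$ is a local minimizer of $f-\ell_{\bar v}$, and* (3.3) *holds on some localization.*

(v) *$f$ is prox-regular, and $\bar x$ is tilt stable with intrinsic constant $1/s$.*

(vi) *$f$ is prox-regular, and its generalized Hessian is locally at least $s$.*

*Then* (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) $\Leftrightarrow$ (vi). *If $s>0$, conditions* (ii)–(vi) *are all equivalent. Moreover,* (ii) *implies variational $s'$-convexity for every $s'<s$.*

*Proof* The implication (i) $\Rightarrow$ (ii) follows from Lemma 2.2(a).

*Claim 1:* (ii) $\Leftrightarrow$ (iii). Adding two instances of (3.1) gives (3.2) on a smaller localization. Inequality (3.1) at $(\bar x,\bar v)$ shows that $\bar v$ is a regular subgradient. The converse is Proposition 3.1.

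*Claim 2:* (iii) $\Leftrightarrow$ (vi). Assume (iii). Then (ii) holds, and (2.3) gives prox-regularity. Let $X$ be differentiable at a point $z$ near $\bar z$. Apply (3.2) to $\Theta(z)$ and $\Theta(z+t\zeta)$, expand by (2.2), divide by $t^2$, and let $t\to0$. The result is (3.5) for $A=DX(z)$. Lemma 3.2 now gives (vi). The converse follows from Proposition 3.3, since prox-regularity implies $\bar v\in\widehat\partial f(\bar x)$.

*Claim 3: for $s>0$,* (ii) $\Rightarrow$ (iv) $\Rightarrow$ (v). The first implication follows from (3.1) at $(\bar x,\bar v)$, from (3.2), and from the Cauchy–Schwarz inequality.

For the second we follow the argument of [3, Proposition 3.1]. By the expansions in Section 2.1, (3.3) implies

$$|x-y|\le\tfrac2s|p-p'| \tag{3.8}$$

for $(x,p),(y,p')$ in a smaller localization $\Lambda$. Any minimizer $x$ of $\varphi(x)-\bar p\cdot x$ close to $0$ gives a pair $(x,\bar p)\in\Lambda$. Hence $0$ is the unique minimizer on a small closed ball $U$.

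By compactness and lower semicontinuity, the minimizers of $\varphi(x)-a\cdot x$ on $U$ tend to $0$ as $a\to\bar p$. They satisfy $\varphi(x)\le\varphi(0)+a\cdot x$, so $(x,a)\in\Lambda$ for $a$ near $\bar p$. By (3.8), $S$ is single-valued and Lipschitz. It also satisfies (3.3).

Finally, (3.8) shows that every $(x,p)\in\Lambda$ with $p$ near $\bar p$ has $x=S(p)$. Thus $\varphi(y)\ge\varphi(x)+p\cdot(y-x)$ on $U$, which gives prox-regularity.

*Claim 4: for $s>0$,* (v) $\Rightarrow$ (vi). In the chart, $S$ is monotone because it minimizes linear perturbations of one function. The continuous map $a\mapsto S(a)+\mu a$ is therefore injective. By invariance of domain, it maps neighborhoods of $\bar p$ onto neighborhoods of $\bar z$. Also $\varphi(S(a))\le\varphi(0)+a\cdot S(a)$, so Lemma 2.1 gives $(S(a),a)=\Theta(S(a)+\mu a)$ for $a$ near $\bar p$. Hence every $\Theta(z)$ with $z$ near $\bar z$ has the form $(S(a),a)$.

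Suppose that $A=DX(z)$ exists at such a point, and write $\Theta(z)=(x,p)$. For $\zeta\in\mathbb R^n$, put $\xi=A\zeta$ and $\pi=(\zeta-A\zeta)/\mu$. Define $u\in T_xM$ by

$$\langle u,\xi'\rangle=\pi\cdot\xi'-p\cdot\Gamma_x(\xi,\xi')\qquad\text{for all }\xi' .$$

Thus $u$ is the covariant derivative at $t=0$ of the subgradient along $\Theta(z+t\zeta)$. Differentiating (3.3) gives $\|u\|\ge s\|\xi\|$.

The pairs $(\xi,u)$ form an $n$-dimensional subspace. Any two of them satisfy $\langle u,\xi'\rangle=\langle u',\xi\rangle$, because $A$ and $\Gamma_x$ are symmetric. The subspace therefore has the form

$$\{(\xi,H\xi+\nu):\ \xi\in E,\ \nu\in E^\perp\},$$

where $H$ is self-adjoint on a subspace $E\subset T_xM$. Every eigenvalue $\lambda$ of $H$ satisfies $|\lambda|\ge s$.

On the other hand, monotonicity of $S$ gives $\pi\cdot\xi\ge0$. Since $\Gamma_0=0$, this implies $\lambda>-s$ when $z$ is close to $\bar z$. Thus $\lambda\ge s$, and $A$ is admissible. Lemma 3.2 gives (vi).

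*Claim 5:* (ii) *implies variational $s'$-convexity for $s'<s$.* Choose $s'<s''<s$. By (2.3), $\varphi$ has uniform $s''$-growth for the Euclidean metric. In $\mathbb R^n$, uniform $s''$-growth implies variational $s''$-convexity by Rockafellar's theorem [5, Theorem 1], restated in [7, Theorem 2.7]. Let $h$ be the resulting minorant.

Restrict the convex function $h-\frac{s''}2|\cdot|^2$ to a small closed ball and replace it by its infimal convolution with $L|\cdot|$, where $L>|\bar p|$. This lowers the function. It preserves all subgradients of norm less than $L$ and the values at their base points. We may therefore assume that $h$ is finite and Lipschitz near $0$.

At every point near $0$, the function $h$ has a Euclidean quadratic support with constant $s''$ and bounded slope. By (2.3), on a smaller ball this yields a geodesic support with constant $s'$. Lemma 2.2(b) shows that $h$ is $s'$-convex there. □

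**Remark 1** By (2.3), uniform $s$-growth of either $f$ or its pullback implies uniform $s'$-growth of the other for every $s'<s$. The suprema of the admissible constants therefore agree. For $\bar v=0$, the intrinsic conditions with some $s>0$ thus describe the same prox-regular tilt-stable minimizers as [1], with the same modulus. For a fixed constant the two notions differ; see Appendix A.

**Remark 2** The first clauses of (iii) and (iv) are needed, and they should also be added to the corresponding items of [1, Theorem 3.5]. On $\mathbb R$, the subdifferential of $\min\{0,x\}+x^2/2$ is strongly monotone near $(0,0)$, and that of $-x^2/2$ is strongly metrically regular. Neither function has a local minimum at $0$. Also, (vi) must be a neighborhood condition. The functions $sx^2/2\pm x^4$ have the same Hessian at $0$, but only one has uniform $s$-growth.

## 4 Curvature and Variational Convexity

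It remains to decide when (ii) implies (i) with the same constant. The construction below comes from the following observation. For a Euclidean quadratic $Q$ with Hessian $s\,\mathrm{Id}$, the quantity $|\nabla Q|^2-2sQ$ is constant. We truncate slopes by bounding this quantity, which makes sense on every manifold.

**Proposition 4.1** *Suppose that the sectional curvature is nonpositive near $\bar x$, and let $s\in\mathbb R$. If $f$ has uniform $s$-growth at $(\bar x,0)$, then it is variationally $s$-convex there.*

*Proof* Normalize $f(\bar x)=0$. Let (3.1) hold with $\Lambda=\Lambda(W,\rho)$ on a ball $U_0$. After shrinking $U_0$, choose $\varepsilon>0$ so that $W$ contains all $(x,v)$ with $x\in U_0$ and $\|v\|\le2\varepsilon$. Choose $r_0\in(0,\rho)$ so that

$$\alpha(r):=\sqrt{\varepsilon^2+2sr}\in[\varepsilon/2,\,2\varepsilon]\qquad\text{for }|r|\le r_0 .$$

Extend $\alpha$ continuously by constants outside this interval. Put

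$$\Phi(r)=\int_0^r\frac{dt}{\alpha(t)},\qquad\Phi(\infty)=\infty .$$

Let $U\subset U_0$ be a closed ball of radius $R$ about $\bar x$ on which (2.1) holds, with $|s|R\le\varepsilon/2$ and $6\varepsilon R\le r_0$. Define $h$ on $U$ by

$$\Phi(h(x))=\min_{y\in U}\big\{\Phi(f(y))+d(x,y)\big\}. \tag{4.1}$$

Then $h$ is Lipschitz and $h\le f$. Let $U'$ be the open ball of radius $R/4$ about $\bar x$.

*Step 1: the minimizers in* (4.1). Growth at $(\bar x,0)$ gives $f\ge-\frac{|s|}2d(\cdot,\bar x)^2$. Hence $\Phi\circ f\ge-\frac12d(\cdot,\bar x)$ on $U$. If $x\in U'$ and $y$ is a minimizer in (4.1), comparison with $\bar x$ gives

$$\Phi(f(y))+d(x,y)\le d(x,\bar x).$$

It follows that

$$d(y,\bar x)\le4d(x,\bar x)<R,\qquad-\varepsilon R\le f(y)\le h(x)\le\varepsilon R/2. \tag{4.2}$$

*Step 2: supports of $f$ lie below $h$.* We claim that

$$q_{y,r,v}\le h\ \text{ on }U \tag{4.3}$$

whenever $y\in U$, $v\in\partial f(y)$, $r=f(y)$, $|r|\le\varepsilon R$ and $\|v\|\le\alpha(r)$.

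Such a pair $(y,v)$ belongs to $\Lambda$, so $q_{y,r,v}\le f$ on $U$. Put $Q(\xi)=r+\langle v,\xi\rangle+\frac s2\|\xi\|^2$. On the ball $\|\xi\|\le2R$ in $T_yM$ we have $|Q|\le6\varepsilon R\le r_0$ and

$$\|\nabla Q\|^2=\|v\|^2+2s(Q-r)\le\varepsilon^2+2sQ=\alpha(Q)^2 .$$

Thus $\Phi\circ Q$ is $1$-Lipschitz on that ball. By (2.1), $\Phi\circ q_{y,r,v}=\Phi\circ Q\circ\log_y$ is $1$-Lipschitz on $U$. Every $1$-Lipschitz minorant of $\Phi\circ f$ lies below the envelope (4.1), which proves (4.3).

*Step 3: $h$ is $s$-convex on $U'$.* Fix $x\in U'$ and a minimizer $y$ in (4.1). By Lemma 2.2(b), it suffices to find a support of $h$ at $x$.

If $y=x$, Fermat's rule and the sum rule for an lsc function and a Lipschitz function give an element of $\partial(\Phi\circ f)(x)$ of norm at most $1$. Since $\Phi$ is $C^1$ with derivative $1/\alpha$, there is $v\in\partial f(x)$ with $\|v\|\le\alpha(f(x))$. As $h(x)=f(x)$, (4.3) provides the support.

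If $y\ne x$, let $\gamma:[0,l]\to U$ be the unit-speed geodesic from $y$ to $x$. Define

$$r(t)=\Phi^{-1}\big(\Phi(f(y))+t\big).$$

Then $r(0)=f(y)$ and $r(l)=h(x)$. By (4.2), $r'=\alpha(r)>0$ and $r''=s$. Fermat's rule in (4.1) gives $r'(0)\gamma'(0)\in\widehat\partial f(y)$.

Put $q_t=q_{\gamma(t),\,r(t),\,r'(t)\gamma'(t)}$. Then $q_0\le h$ by (4.3). For $z\in U$, write $D(t)=\frac12d(\gamma(t),z)^2$. Since $D'=-\langle\gamma',\log_{\gamma}z\rangle$, we have $q_t(z)=r-r'D'+sD$. By (2.1),

$$\frac{d}{dt}q_t(z)=r'(1-D'')\le0 .$$

Hence $q_l\le q_0\le h$, and $q_l$ is a support at $x$.

*Step 4: the graphs agree.* Let $W'=\{(x,v):x\in U',\ \|v\|<\varepsilon/2\}$ and $\rho'=\varepsilon R$.

If $(x,v)\in\Lambda(W',\rho')$, then (4.3) applies and gives $q_{x,f(x),v}\le h\le f$. Hence $h(x)=f(x)$ and $v\in\partial h(x)$.

Conversely, let $(x,v)\in W'\cap\operatorname{gph}\partial h$. If (4.1) had a minimizer $y\ne x$, then $h$ would decrease at rate at least $\varepsilon/2$ along the geodesic from $x$ to $y$. This contradicts Lemma 2.2(a), since $\|v\|<\varepsilon/2$. Thus $f(x)=h(x)<\rho'$. Finally, $f\ge h\ge q_{x,f(x),v}$ near $x$ gives $v\in\widehat\partial f(x)$. □

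For a unit vector $e\in T_{\bar x}M$, let $\mathcal R_e$ denote the Jacobi operator on $e^\perp$. It is self-adjoint. For a unit vector $y\perp e$, the number $\langle\mathcal R_ey,y\rangle$ is the sectional curvature of the plane spanned by $e$ and $y$.

**Proposition 4.2** *Let $s\in\mathbb R$ and $\bar v\in T_{\bar x}M$. Suppose that $\mathcal R_ey_0=\lambda y_0$ for orthonormal vectors $e,y_0$, and that either $\lambda>0$, or $\lambda<0$ and $\langle\bar v,y_0\rangle\ne0$. Then there is a function $f$, Lipschitz near $\bar x$, that has uniform $s$-growth at $(\bar x,\bar v)$ but is not variationally $s$-convex there.*

*Proof* Let $c(t)=\exp_{\bar x}(te)$, and identify the tangent spaces along $c$ by parallel transport. We use the Fermi coordinates $F(t,y)=\exp_{c(t)}y$, where $y\in e^\perp$. Write $\bar v=\tau e+b$ with $b\perp e$. Choose $\eta>0$, requiring $\eta<|\langle b,y_0\rangle|$ if $\lambda<0$. Near $\bar x$, define

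$$f(F(t,y))=\tau t+\tfrac s2t^2+\langle b,y\rangle+\eta\|y\| .$$

Then $\bar v\in\widehat\partial f(\bar x)$. Off $c$, the $y$-component of the differential of $f$ is at distance $\eta$ from $b$. Near $(\bar x,\bar v)$, the subgradient graph therefore consists exactly of the pairs

$$\big(c(t),\ (\tau+st)e+b'\big),\qquad b'\in e^\perp\text{ near }b .$$

These satisfy (3.2) with equality. By Proposition 3.1, $f$ has uniform $s$-growth.

Suppose that $h$ is as in Definition 3. Near $\bar x$ it is bounded above by $f$ and below by a support, so it is Lipschitz by Lemma 2.2(c). For small $|t|$ we have $h(c(t))=f(c(t))$. By $s$-convexity, the directional derivative $\sigma_t(y)$ of $h$ at $c(t)$ exists for every $y\in e^\perp$. It is positively homogeneous and uniformly Lipschitz in $y$. The equality of the graphs and the inequality $h\le f$ give $\delta>0$ such that

$$\langle b,y\rangle+\delta\|y\|\le\sigma_t(y)\le\langle b,y\rangle+\eta\|y\|. \tag{4.4}$$

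*Step 1: $t\mapsto\sigma_t(J(t))$ is convex for every normal Jacobi field $J$ along $c$.* Let $c_\theta$ be a variation of $c$ through geodesics with variation field $J$. Since $J$ is normal, $\|c_\theta'\|^2=1+O(\theta^2)$. The function

$$t\mapsto h(c_\theta(t))-\tfrac s2\|c_\theta'\|^2t^2$$

is convex, and for $\theta=0$ it is the affine function $\tau t$. Subtract $\tau t$, divide by $\theta>0$, and let $\theta\downarrow0$. Since $h$ is Lipschitz, the limit is $\sigma_t(J(t))$, which is therefore convex.

*Step 2: $\sigma_t$ does not depend on $t$.* For small $\kappa\ne0$, take the Jacobi field with $J(t-\kappa)=0$ and $J(t+\kappa)=y$. Then $J(t)=y/2+O(\kappa^2\|y\|)$. Step 1 gives

$$\sigma_t(y)\le\sigma_{t+\kappa}(y)+O(\kappa^2\|y\|),$$

uniformly for small $|t|$. Exchanging $t$ and $t+\kappa$ gives the reverse estimate. Thus $t\mapsto\sigma_t(y)$ has derivative zero. Write $\sigma$ for the common function.

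*Step 3: contradiction.* Take $J(0)=\pm y_0$ and $J'(0)=0$. The Jacobi equation gives

$$\sigma(J(t))=\big(1-\tfrac\lambda2t^2\big)\sigma(\pm y_0)+O(|t|^3).$$

By Step 1, $\lambda\sigma(\pm y_0)\le0$ for both signs. If $\lambda>0$, this contradicts $\sigma(y_0)+\sigma(-y_0)\ge2\delta$. If $\lambda<0$, it contradicts the upper bound in (4.4), which makes one of the two values negative. □

**Theorem 4.3** (the role of curvature) *Fix $s\in\mathbb R$, and consider conditions* (i) *and* (ii) *of Theorem 3.4.*

(a) *They are equivalent for every lsc $f$ at every pair $(\bar x,0)\in\operatorname{gph}\partial f$ if and only if $M$ has nonpositive sectional curvature.*

(b) *They are equivalent for every lsc $f$ at every pair $(\bar x,\bar v)\in\operatorname{gph}\partial f$ if and only if $M$ is flat.*

*In particular, for $s>0$ and $\bar v=0$, all six conditions are equivalent for all $f$ and $\bar x$ exactly when $M$ has nonpositive sectional curvature.*

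*Proof* Sufficiency in (a) follows from Theorem 3.4 and Proposition 4.1. If some sectional curvature is positive, then some $\mathcal R_e$ has a positive eigenvalue, and Proposition 4.2 applies with $\bar v=0$.

A flat manifold is locally isometric to $\mathbb R^n$, so sufficiency in (b) is Rockafellar's theorem [5, Theorem 1]. If $M$ is not flat, some $\mathcal R_e$ has a unit eigenvector $y_0$ with nonzero eigenvalue. Proposition 4.2 then applies with $\bar v=y_0$. The last assertion follows from (a) and Theorem 3.4. □

Thus the restriction $s'<s$ at the end of Theorem 3.4 cannot be removed, even at a tilt-stable minimizer on the round two-sphere.

## 5 The Riemannian Proximal Point Method

The case $s=0$ gives convergence of iterates without isolatedness of the solution. The following result is a manifold counterpart of the local theory of proximal steps in [4]. Unlike the results of [10, 11], it assumes neither global convexity or monotonicity nor a sign of the curvature.

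**Theorem 5.1** *Let $s\ge0$, and let $f$ satisfy one of the conditions of Theorem 3.4 at $(\bar x,0)$. Fix $\beta>0$ and a sufficiently small closed ball $U$ about $\bar x$. If $x_0$ is close enough to $\bar x$, every sequence with*

$$x_{k+1}\in\operatorname*{argmin}_{x\in U}\Big\{f(x)+\frac1{2\beta}d(x,x_k)^2\Big\}$$

*converges to a minimizer $x^*$ of $f$ on $U$. Moreover,*

$$d(x_{k+1},x^*)\le(1+\beta s)^{-1}d(x_k,x^*)\qquad\text{for all }k\ge0 .$$

*Proof* By Theorem 3.4, we may choose $U$ and an $s$-monotone localization $\Lambda$ satisfying (3.1). In particular, $\bar x$ minimizes $f$ on $U$.

Suppose that $d(x_k,\bar x)\le r$. Comparison with $\bar x$ gives

$$d(x_{k+1},x_k)\le r,\qquad f(x_{k+1})\le f(\bar x)+r^2/(2\beta).$$

For small $r$, the point $x_{k+1}$ is therefore interior to $U$, and $(x_{k+1},v_{k+1})\in\Lambda$ with $v_{k+1}=\beta^{-1}\log_{x_{k+1}}x_k$. Also $(z,0)\in\Lambda$ for every minimizer $z$ with $d(z,\bar x)\le r$. If $x_{k+1}\ne z$, convexity of $d(\cdot,z)$ and (3.2) yield

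$$d(x_k,z)\ge d(x_{k+1},z)-\beta\,\frac{\langle v_{k+1},\log_{x_{k+1}}z\rangle}{d(x_{k+1},z)}\ge(1+\beta s)\,d(x_{k+1},z). \tag{5.1}$$

The outer inequality is trivial if $x_{k+1}=z$. Taking $z=\bar x$ shows by induction that all iterates stay within distance $r$ of $\bar x$, provided $x_0$ does.

Comparison with $x_k$ gives $\sum_{k\ge1}d(x_{k+1},x_k)^2<\infty$, so $v_k\to0$. By (3.1), $f(x_k)\le f(\bar x)+r\|v_k\|$. Every cluster point $x^*$ is thus a minimizer, by lower semicontinuity. Applying (5.1) with $z=x^*$ proves convergence and the estimate. □

## 6 Conclusions

Five of the six conditions describing tilt stability have intrinsic forms that are equivalent, with the same positive constant, on every smooth finite-dimensional Riemannian manifold. The growth, monotonicity and Hessian conditions of Theorem 3.4 remain equivalent for all real constants. At stationary points, geodesic variational convexity joins them for all functions exactly in nonpositive curvature. At arbitrary subgradients it does so exactly on flat manifolds. It would be useful to identify, on a positively curved manifold, the individual functions for which the variational convexity constant is attained.

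## Appendix A Comparison with the Pullback Conditions

For a $C^2$ function, uniform $s$-growth at $(\bar x,\operatorname{grad}f(\bar x))$ is equivalent to $\operatorname{Hess}f\succeq s\,\mathrm{Id}$ near $\bar x$. The two examples below show that neither this condition nor its pullback version implies the other.

**Example A.1** On the unit two-sphere, let $f=\frac12d(\bar x,\cdot)^2$. Its pullback is $\frac12|x|^2$, which has uniform $1$-growth. At small distance $r>0$ from $\bar x$, however, $\operatorname{Hess}f$ has the eigenvalue $r\cot r<1$. Thus $f$ does not have uniform $1$-growth.

**Example A.2** On the hyperbolic plane, a Busemann function is geodesically convex and so has uniform $0$-growth. In suitable normal coordinates $(x,y)$, with $r^2=x^2+y^2$, it equals

$$\ln\Big(\cosh r-\frac xr\sinh r\Big)=-x+y^2\Big(\frac12+\frac x3+\frac{x^2}6+O(|x|^3)\Big)+O(y^4).$$

Its Euclidean Hessian at $(0,y)$ has determinant $-y^2/9+O(y^4)$. The pullback therefore does not have uniform $0$-growth.
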